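# Competing with the best index policy in adversarial scratch games

Claude

*Autonomous unpublished manuscript*

**Abstract** In a scratch game, an arm is a finite sequence of rewards which is drawn in advance, starts at an unknown date, and advances only when it is played. We show that, without any assumption on the rewards, a player facing many such games can earn nearly what the best index policy in hindsight would have earned in its place. For $K$ games of at most $N$ tickets with $J$ distinct starting dates, our algorithm has regret $\tilde O(N\sqrt{JK})$ against a fixed finite set of index policies, at every horizon. For arbitrary starting dates and indices with $D$ levels, it has regret $\tilde O(N\sqrt{DK}+NK^{2/3})$. Against all indices computed from the starting date and the counts of wins and losses, we determine the minimax regret up to logarithmic factors: it is $\min\{NK,N^2\sqrt{JK}\}$. Finally, when both $J$ and $D$ are of order $K$, two index policies suffice to force linear regret.

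**Keywords** Adversarial multi-armed bandits · Scratch games · Policy regret · Index policies

## 1 Introduction

In the multi-armed bandit problem, a player repeatedly selects an arm and observes only the reward of that arm. When the arms are independent stochastic processes, a good strategy is usually an *index policy*: each arm receives a score computed from its own record, and the highest score is played (Gittins 1979). When the rewards are chosen by an adversary, EXP3 competes with the best single arm (Auer et al. 2002).

Several models restrict the access to the arms. They include mortal bandits (Chakrabarti et al. 2008), sleeping bandits (Kleinberg et al. 2010) and dying experts (Shayestehmanesh et al. 2019). Motivated by advertising contracts, Féraud and Urvoy (2013) introduced *scratch games*, where each arm is a finite pile of tickets. They proposed an index policy, UCBWR, for random piles, and a variant of EXP3, E3FAS, for adversarial piles. Their ad serving data were far from stationary, which makes the adversarial case the important one.

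The analysis of E3FAS treats the reward offered by a game in a given round as fixed. In a scratch game, however, this reward depends on how many tickets have already been removed. That analysis therefore does not compare the player with what another policy would have earned. This comparison is called *policy regret*, and in general it grows linearly (Arora et al. 2012). For example, take two piles of $T$ tickets, all zero except for the second half of one pile, chosen at random, which consists of ones. In $T$ rounds the right pile pays $T/2$, while no player expects more than $T/4$.

Known positive results restrict the adversary. They assume bounded memory (Arora et al. 2012; Malik et al. 2022) or monotone rewards (Heidari et al. 2016; Levine et al. 2017). In scheduling, Chawla et al. (2017) compete with a family of mechanisms, and modify the benchmark by random restarts when job lengths are hidden. None of this applies to arbitrary piles, in which a ticket can wait forever.

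In this paper, we show that finiteness can replace these assumptions. Nothing can be learned about one pile from its first tickets, but from many piles one can learn how piles should be played. To our knowledge, this gives the first sublinear policy regret bounds for adversarial scratch games. After defining the problem in Sect. 2, we prove three results:

- the first one (in Sect. 3) is a regret bound against any finite set of index policies, obtained on a single trajectory and without resets;
- the second one (in Sect. 4.1) is a matching lower bound for indices based on counts;
- the last one (in Sect. 4.2) shows that the number of starting dates and the number of index levels cannot both be unrestricted.

## 2 Problem setup: scratch games and index policies

Games are numbered in the order of their starting dates $1\le t_1\le t_2\le\cdots$. Game $i$ has $N_i\le N$ tickets, with rewards $x_{i,1},\dots,x_{i,N_i}\in[0,1]$. It also has a label, which contains $i$, $t_i$, $N_i$ and possibly other features. An oblivious adversary chooses all of these. The player knows $N$, and sees the label of a game when that game starts.

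In each round, the player selects a started and unfinished game, scratches its next ticket and receives the reward. If there is no such game, the round is idle. Let $X_i(n)=x_{i,1}+\dots+x_{i,n}$, and let $n_i$ be the number of tickets scratched in game $i$ after $T$ rounds. The gain is

$$G_T=\sum_i X_i(n_i).$$

We denote by $K$ the number of games started by round $T$, by $M\le NK$ their total number of tickets, and by $J$ their number of distinct starting dates.

An *index policy with $D$ levels* is a function $f$ which maps the label of a game and the rewards seen in that game to $\{1,\dots,D\}$. It plays the available game of highest index, with ties going to the smallest $i$. We write $G_T(f)$ for its gain when it is run from the first round. The regret against a set $\Pi$ of index policies is

$$R_T(\Pi)=\max_{f\in\Pi}G_T(f)-E[G_T].$$

For binary games of common length $N$, a *counting policy* is one whose index is an arbitrary function of $(t_i,n,X_i(n))$. Examples are the greedy policy, UCBWR with its logarithmic term held constant, and the Gittins policy for any prior on urns, even a different prior for each starting date.

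We will use a larger benchmark. A *stopping rule* $\sigma$ reads a game ticket by ticket, and decides from the label and the rewards already seen whether to take the next one. Let $\sigma_i$ be the number of tickets it takes in game $i$. Fix a finite set $\mathcal C$ of stopping rules. An integer vector $(n'_i)$ with $0\le n'_i\le N_i$ is a *$(\mathcal C,S)$-allocation* at horizon $T$ if:

- for all $0\le u\le T$, we have $\sum_{i:t_i>u}n'_i\le T-u$;
- the games can be cut into at most $S$ intervals, each of which either is a single game or satisfies $n'_i=\sigma_i$ throughout for some $\sigma\in\mathcal C$.

Every policy satisfies the first condition. Lemma 1 in the Appendix shows that an index policy satisfies the second one with $S=3\min(J,D+1)$, for the rules "continue while the index is at least $d$".

The notation $\tilde O$ hides factors polynomial in $\ln K$.

## 3 An adversarial algorithm for scratch games

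### 3.1 Introduction

Suppose that each ticket costs $\theta$. The games then decouple, and it remains to maximize in each of them the surplus

$$U_i(\theta,n)=X_i(n)-\theta n .$$

This is the classical view of the Gittins index (Whittle 1980; Weber 1992). Here the right price for a game depends on arrivals which have not yet occurred. We must therefore learn good stopping rules for all prices at once, under two constraints.

First, a ticket cannot be put back, so the rules must be nested: a lower price takes more tickets. Second, the price may never fall, so the rule for a given price must be learned from the tickets which the player scratches at that price or above.

For games of one ticket with every reward observed, learning for all prices is a case of omniprediction (Gopalan et al. 2022; Okoroafor et al. 2025). We handle longer games by a vote between stopping rules. We handle the missing feedback with a hierarchy of resolutions. A few games are played with coarse and generous rules, and the tickets they reveal train the next finer rules. A resolution $2^{-h}$ is used on a share of the games proportional to $2^h$, so all resolutions cost the same.

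The construction borrows sleeping experts (Freund et al. 1997; Blum and Mansour 2007), the product update of Cesa-Bianchi et al. (2007), and learning from a random subsample (Cesa-Bianchi et al. 2005). The use of separate samples for successive resolutions is in the spirit of Auer (2002).

### 3.2 NESTS

The algorithm NESTS (*NEsted STopping rules for Scratch games*) takes as input $\mathcal C$ and a number of levels $L=2^H\ge2$.

**Nodes.** For $0\le h\le H$ and $1\le v\le2^h$, the node $(h,v)$ stands for the prices in $[(v-1)2^{-h},v2^{-h}]$. Its *parent* is $(h-1,\lceil v/2\rceil)$ and its *upper neighbor* is $(h,v+1)$. Each node accepts a prefix of each game $i$, of length $\tau_i^{h,v}$. We set $\tau_i^{h,1}=N_i$ and $\tau_i^{h,2^h+1}=0$.

**Traders.** Each node with $v\ge2$ has the price $c=(v-2)2^{-h}$ and its own traders. For every $\sigma\in\mathcal C$ and every $i_0\ge1$, it has one *buyer*, with $k=1$, and $2^h$ *sellers*, with $k=1,\dots,2^h$. Such a trader has the rate $\lambda=k2^{-h-1}$, starts with the wealth $1/(i_0(i_0+1))$, and is awake on the games $i\ge i_0$.

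**Vote.** Consider game $i$, and let $w$ denote the wealth of a trader after the games $1,\dots,i-1$. Summing over the awake traders of the node, put

$$b_n=\sum_{\text{buyers}:\ \sigma_i\ge n}\lambda w,\qquad s_n=\sum_{\text{sellers}:\ \sigma_i<n}\lambda w,\qquad p_n=\frac{b_n}{b_n+s_n}.$$

The node draws an independent variable $\xi_i^{h,v}$, uniform on $[0,1]$. It accepts ticket $n$ in two cases: when its upper neighbor accepts it, or when its parent accepts it and $\xi_i^{h,v}\le p_n$.

The denominator of $p_n$ is positive, and $p_n$ is nonincreasing in $n$. By induction on increasing $h$ and decreasing $v$, the accepted tickets form a prefix, and

$$\tau_i^{h,v+1}\le\tau_i^{h,v}\le\tau_i^{h-1,\lceil v/2\rceil}.\tag{1}$$

**Update.** Each trader bets on a set $B_i$ of tickets of game $i$:

- for a buyer, the tickets taken by $\sigma$, accepted by the parent and refused by the node;
- for a seller, the tickets not taken by $\sigma$, accepted by the node and refused by the upper neighbor.

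Its return is

$$u_i=\pm\frac{\lambda}{N}\sum_{n\in B_i}(x_{i,n}-c)\in[-\tfrac12,\tfrac12],\tag{2}$$

with $+$ for a buyer and $-$ for a seller. Game $i$ receives an independent *depth* $r_i\in\{0,\dots,H\}$, with

$$P(r_i=h)=q_h=\frac{2^h}{2L-1}.$$

If $r_i=h-1$, each awake trader of each node $(h,v)$ multiplies its wealth by $1+u_i$. Otherwise its wealth is unchanged.

**Play.** For $1\le\ell\le L$, let $v_h(\ell)=\lceil\ell2^h/L\rceil$ and

$$\tau_i(\ell)=\tau_i^{\,r_i,\,v_{r_i}(\ell)} .$$

This is nonincreasing in $\ell$, with $\tau_i(1)=N_i$. We put $\tau_i(L+1)=0$. The *level* of ticket $n$ of game $i$ is the largest $\ell$ such that $n\le\tau_i(\ell)$.

These quantities are defined game after game from the full instance. The player evaluates them only when needed. We check in the Appendix that each test in Algorithm 1 uses only rewards already observed.

**Algorithm 1** NESTS scratches an available ticket of highest level

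```
for t = 1, 2, ... do
    for all new games i do
        n_i = 0; draw r_i and the variables ξ_i
    end for
    for ℓ = L, L-1, ..., 1 do
        for all started games i, in increasing order, do
            if n_i < τ_i(ℓ) then
                scratch the next ticket of game i; n_i = n_i + 1
                go to round t+1
            end if
        end for
    end for
end for
```

**Theorem 1** *For any instance and any $0<\delta\le1$, the following holds with probability at least $1-\delta$. For all $T$, all $S$ and all $(\mathcal C,S)$-allocations $(n'_i)$ at horizon $T$, the gain of NESTS satisfies*

$$\sum_iX_i(n'_i)-G_T\le\frac{5HM}{L}+25HLN\Lambda\,\big(S+3\min(J,L+1)\big),$$

*where $\Lambda=2\ln(24L^2K^2|\mathcal C|/\delta)$.*

**Corollary 1.1** *Let $\Pi$ be a finite set of index policies with $D$ levels, and let $\kappa=\ln(2|\Pi|(D+1))$. With suitable $\mathcal C$ and $L$, on all instances with at most $K$ games and $J$ starting dates, and for all $T$,*

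$$R_T(\Pi)=\tilde O\Big(N\min\Big\{\sqrt{\kappa JK},\ \sqrt{\kappa DK}+\kappa^{1/3}K^{2/3}\Big\}\Big).$$

**Corollary 1.2** *For binary games of length $N$, with suitable $\mathcal C$ and $L$, the regret against all counting policies is $\tilde O(N^2\sqrt{JK})$. Against the counting policies whose index ignores $t_i$, it is $\tilde O(N^3\sqrt K+N^{5/3}K^{2/3})$, whatever the starting dates.*

The proofs are given in the Appendix. These bounds should be compared with the number of tickets, $NK$. For a fixed $\Pi$, the regret per ticket tends to zero as the number of games grows, uniformly over their lengths, their rewards and their starting dates.

The algorithm does not use $T$ or $\delta$. Upper bounds on $K$ and $J$ serve only to choose $L$. The running time is polynomial in $K$, $N$, $L$ and $|\mathcal C|$, so it is polynomial in Corollary 1.1 but exponential in $N^2$ in Corollary 1.2.

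## 4 Lower bounds for scratch games

### 4.1 Counting policies

The first lower bound holds even for a player who knows the horizon and the starting dates.

**Theorem 2** *There is a universal constant $c_0>0$ with the following property. Let $N\ge15$, $J\le K$, and let $d$ be an integer with $1\le d\le\min(J\lfloor N/15\rfloor^2,K/3)$. There are a horizon $T$ and a set $\Pi$ of $2^d$ counting policies with three levels such that every player has*

$$R_T(\Pi)\ge c_0N\sqrt{dK}-\tfrac12$$

*on some instance with $K$ binary games of length $N$ and at most $J$ starting dates.*

Taking the largest allowed $d$ and using Corollary 1.2, we obtain the minimax rate.

**Corollary 2.1** *For $N\ge15$, $K\ge3$ and $J\le K$, the minimax regret against all counting policies is*

$$\min\{NK,\ N^2\sqrt{JK}\},$$

*up to factors polynomial in $\ln K$ and an additive constant.*

Thus learning becomes possible at about $N^2$ games per starting date. The policies of Theorem 2 produce $(\mathcal C,3J)$-allocations, where $\mathcal C$ is the set of rules based on counts. For this set, Theorem 1 is therefore also optimal up to logarithms under arbitrary starting dates, as soon as $S\ge\max\{3,(K/N^2)^{1/3}\}$.

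### 4.2 Many starting dates and many levels

Corollary 1.1 requires $J$ or $D$ to be small compared with $K$. Some such condition is necessary. With enough levels, an index policy can use the timing of arrivals to pass information from one game to another.

**Theorem 3** *For all integers $m,P\ge1$, there is a set $\Pi$ of two index policies with $3P+2$ levels with the following property. For every player who is not told the horizon, there are a horizon $T$ and an instance with $3P$ games of at most $8m$ tickets and $2P$ starting dates such that*

$$R_T(\Pi)\ge10^{-4}mP.$$

The proofs of Theorems 2 and 3 are given in the Appendix.

## 5 Conclusion

Index policies are designed for stochastic rewards, but in scratch games their gain can be matched on arbitrary sequences. The player needs many games, and needs no regularity within a game. For counting policies we have found the minimax regret in all three parameters $N$, $K$ and $J$.

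One gap remains in the dependence on $K$. For a fixed $\Pi$ and unrestricted starting dates, our upper bound grows as $K^{2/3}$ and our lower bound as $K^{1/2}$. We do not know the true exponent. An efficient implementation for the whole class of counting policies is also open.

## Appendix

### A.1 Theorem 1

The proof has four steps:

- we check that the algorithm uses only observed rewards;
- we describe the allocation of a priority policy, and derive prices from it (Lemma 1);
- we bound the loss of surplus at a fixed price on any interval of games (Lemma 2);
- we sum this bound over the intervals on which the price and the competing rule are constant.

**Step 1: the algorithm can be run.** Call a node $(h,v)$ *open at level $\ell$* if $v\ge v_h(\ell)$. The parent and the upper neighbor of an open node are open. Hence, given the labels and the random draws, the decision of an open node on ticket $n$ of game $i$ depends only on the first $n-1$ rewards of game $i$ and on the wealths at open nodes after game $i-1$.

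An open node $(h,v)$ is updated on game $i$ only if $r_i=h-1$. The update then involves only tickets accepted by its parent. The parent is open, so by (1) these tickets are among the first $\tau_i(\ell)$.

By induction on $i$, the wealths at open nodes after game $i-1$ are determined by the first $\tau_j(\ell)$ rewards of the games $j<i$. When Algorithm 1 reaches the test $(\ell,i)$, it has found $n_j\ge\tau_j(\ell)$ for all $j<i$. So these rewards are known, and the player can decide whether ticket $n_i+1$ is accepted.

**Step 2: prices.** The next lemma is a busy period argument of the kind used for priority queues (see Scully et al. 2018).

**Lemma 1** *Give each ticket a level in $\{1,\dots,D\}$. Suppose that in each round the available next ticket of highest level is scratched, with ties going to the smallest $i$. Give idle rounds the level $0$. Let $d_i$ be the lowest level played in the rounds $t_i,\dots,T$. Let $m_i(d)$ be the length of the longest prefix of game $i$ whose levels are all at least $d$.*

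*(a) The sequence $d_i$ is nondecreasing and takes at most $\min(J,D+1)$ values. The games with $d_i=d$ form at most three intervals: one on which $n_i=m_i(d)$, a single game, and one on which $n_i=m_i(d+1)$. For $d=0$, only the last is needed.*

*(b) If the levels are nonincreasing along each game, then $\sum_id_in'_i\le\sum_id_in_i$ for every $(\mathcal C,S)$-allocation $(n'_i)$ at horizon $T$.*

*Proof* The first claim holds because $d_i$ is a nondecreasing function of $t_i$. Let $T_d$ be the last round up to $T$ whose level is at most $d$, with $T_d=0$ if there is none. Then $d_i>d$ if and only if $t_i>T_d$.

Suppose that $d_i=d$. Then $t_i\le T_d$, and round $T_d$ has level $d$. If $d=0$, this round is idle, so $n_i=N_i=m_i(1)$.

Otherwise let $j$ be the game played in round $T_d$, and let $i\ne j$. All tickets scratched in game $i$ have level at least $d$. In round $T_d$, game $i$ is finished or its next ticket has level at most $d$, so it is not played again up to round $T$.

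If $i<j$, the tie-breaking rule shows that this next ticket, if any, has level below $d$. Hence $n_i=m_i(d)$.

If $i>j$, suppose that a ticket of level $d$ was scratched in game $i$. At that time game $j$ was available, so its next ticket had level below $d$. That ticket was scratched by round $T_d$, which contradicts $d_i=d$. Hence $n_i=m_i(d+1)$. This proves (a).

Under the assumption of (b), the games started by round $T_d$ have no ticket of level above $d$ left after that round. So the rounds $T_d+1,\dots,T$ are all spent on later games, and

$$\sum_{i:d_i>d}n_i=T-T_d\ge\sum_{i:d_i>d}n'_i .$$

Summing over $d=0,\dots,D-1$ gives (b). □

**Step 3: surplus at a fixed price.** For an interval $I$ of games, let $M_I=\sum_{i\in I}N_i$.

**Lemma 2** *With probability at least $1-\delta$, for all $K$, all intervals $I\subseteq\{1,\dots,K\}$, all $\sigma\in\mathcal C$, all $1\le\ell\le L$ and both $\theta\in\{(\ell-1)/L,\ell/L\}$,*

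$$\sum_{i\in I}\big[U_i(\theta,\sigma_i)-U_i(\theta,\tau_i(\ell))\big]\le\frac{5HM_I}{L}+25HLN\Lambda .\tag{3}$$

*Proof* All martingales below are indexed by games, not by rounds. We use Ville's inequality: a nonnegative supermartingale ever exceeds $A$ times its initial value with probability at most $1/A$. Put

$$A(i_0)=12L^2|\mathcal C|\,i_0(i_0+1)/\delta,$$

so that $2\ln A(i_0)\le\Lambda$ whenever $i_0\le K$.

*No trader becomes rich.* Fix a node $(h,v)$ with $v\ge2$. Condition on the earlier games, on $r_i$, and on the prefixes of game $i$ accepted by the parent and the upper neighbor. None of these depends on $\xi_i^{h,v}$. If $r_i=h-1$, the total wealth of the node changes by

$$\frac1N\sum_n(x_{i,n}-c)\Big[b_n\mathbf 1\{\xi_i^{h,v}>p_n\}-s_n\mathbf 1\{\xi_i^{h,v}\le p_n\}\Big],$$

where $n$ ranges over the tickets accepted by the parent and refused by the upper neighbor. Each term has mean zero, since $b_n(1-p_n)=s_np_n$.

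The total wealth, sleeping traders included, is thus a nonnegative martingale. It starts from at most $2L|\mathcal C|$, and there are fewer than $2L$ nodes. With probability at least $1-\delta/3$, no total ever exceeds $12L^2|\mathcal C|/\delta$. On this event, no trader multiplies its initial wealth by more than $A(i_0)$.

*The sampled games represent all games.* Fix a trader of a node $(h,v)$, and write $q=q_{h-1}$. Its return $u_i$ is determined by the earlier games and the variables $\xi_i$, which are independent of $r_i$. Averaging over $r_i$ and using $|u_i|\le1/2$, we get

$$E\Big[\frac1{1+\mathbf 1\{r_i=h-1\}u_i}\Big]=1-\frac{qu_i}{1+u_i}\le e^{-q(u_i-2u_i^2)} .$$

Hence the products

$$\prod_{i=i_0}^{i_1}\frac{e^{q(u_i-2u_i^2)}}{1+\mathbf 1\{r_i=h-1\}u_i}$$

form a supermartingale in $i_1$. The sum of $1/A(i_0)$ over all traders of all nodes is at most $\delta/3$. So with probability at least $1-\delta/3$, each of these supermartingales stays below its $A(i_0)$.

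The product of the denominators is the growth of the trader's wealth. On both events, we therefore have $q\sum_{i\in I}(u_i-2u_i^2)\le\Lambda$ for every interval $I$ beginning at $i_0$. By (2), $u_i^2\le\lambda^2|B_i|/N$. Moreover $q\lambda\ge k/(8L)$ and $2\lambda=k2^{-h}$. It follows that

$$\sum_{i\in I}\sum_{n\in B_i}\big[\pm(x_{i,n}-c)-k2^{-h}\big]\le\frac{8LN\Lambda}{k}.\tag{4}$$

*The loss at depth $h$.* Fix $I$, $\sigma$, $\ell$ and $\theta$. Write $v_h=v_h(\ell)$ and $\tau_i^h=\tau_i^{h,v_h}$. Then

$$(v_h-1)2^{-h}\le\theta\le v_h2^{-h},\qquad N_i=\tau_i^0\ge\tau_i^1\ge\dots\ge\tau_i^H,$$

and

$$U_i(\theta,\sigma_i)-U_i(\theta,\tau_i^h)=\sum_{\tau_i^h<n\le\sigma_i}(x_{i,n}-\theta)+\sum_{\sigma_i<n\le\tau_i^h}(\theta-x_{i,n}).\tag{5}$$

We use the traders with rule $\sigma$ who wake up at the first game of $I$.

A ticket in the first sum satisfies $\tau_i^j<n\le\tau_i^{j-1}$ for exactly one $j\in\{1,\dots,h\}$, and then $v_j\ge2$. The tickets with a given $j$ form exactly the set $B_i$ of the buyer of node $(j,v_j)$. For this buyer, $c+2^{-j}=(v_j-1)2^{-j}\le\theta$. By (4), the first sums add up over $I$ to at most $8hLN\Lambda$.

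A ticket in the second sum satisfies $\tau_i^{h,v+1}<n\le\tau_i^{h,v}$ for exactly one $v\ge v_h$. If $v=1$, it contributes at most $\theta\le2^{-h}$. The tickets with a given $v\ge2$ form exactly the set $B_i$ of the sellers of node $(h,v)$. Choose the seller with $k=v-v_h+1$, for which

$$c-k2^{-h}=(v_h-3)2^{-h}\ge\theta-3\cdot2^{-h}.$$

By (4) and $\sum_{k\le2^h}1/k\le h+1$, the second sums add up over $I$ to at most $3\cdot2^{-h}M_I+8(h+1)LN\Lambda$.

We now average (5) with the weights $q_h$. Since $3\sum_hq_h2^{-h}=3(H+1)/(2L-1)\le4H/L$, we obtain

$$\sum_{i\in I}\Big[U_i(\theta,\sigma_i)-\sum_hq_hU_i(\theta,\tau_i^h)\Big]\le\frac{4HM_I}{L}+8(2H+1)LN\Lambda.\tag{6}$$

*The depth actually drawn.* Let

$$\zeta_i=\sum_hq_hU_i(\theta,\tau_i^h)-U_i(\theta,\tau_i(\ell)).$$

Given the earlier games and the variables $\xi_i$, this variable has mean zero and lies in an interval of length $N_i$. By Hoeffding's lemma, the exponential of

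$$\sum_{i=i_0}^{i_1}\Big(\frac{\zeta_i}{LN}-\frac{N_i}{8L^2N}\Big)$$

is a supermartingale. We apply Ville's inequality with the threshold $A(i_0)$ to all $i_0$ and to the $2L$ pairs $(\ell,\theta)$. With probability at least $1-\delta/3$, we get in all cases

$$\sum_{i\in I}\zeta_i\le\frac{M_I}{8L}+LN\Lambda .$$

Adding this inequality to (6) gives (3). □

**Step 4: conclusion.** Fix an outcome for which Lemma 2 holds. NESTS satisfies the assumptions of both parts of Lemma 1, with $D=L$ and $m_i(\ell)=\tau_i(\ell)$. Put $\theta_i=d_i/L$. By Lemma 1(b),

$$\sum_iX_i(n'_i)-G_T\le\sum_i\big[U_i(\theta_i,n'_i)-U_i(\theta_i,n_i)\big].$$

Take the common refinement of the intervals of Lemma 1(a) and those of the allocation $(n'_i)$. It has at most $S+3\min(J,L+1)$ intervals.

A single game contributes at most $N$. On any other interval, we have a constant price $\theta_i=d/L$, a fixed rule with $n'_i=\sigma_i$, and $n_i=\tau_i(\ell)$ for a fixed $\ell\in\{d,d+1\}$ with $\ell\ge1$. If $\ell\le L$, inequality (3) applies. If $\ell=L+1$, then $\theta_i=1$ and $n_i=0$, so the contribution is at most zero. Summing over the intervals proves the theorem. □

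### A.2 Corollary 1.1

For $f\in\Pi$ and $1\le d\le D+1$, put in $\mathcal C$ the rule which continues while the index $f$ is at least $d$. Give each ticket the index which $f$ computes just before it. By Lemma 1(a), $f$ produces a $(\mathcal C,3\min(J,D+1))$-allocation.

Apply Theorem 1 with $\delta=1/K$. The failure event costs at most $N$ in expectation. For $L\le K$, we obtain

$$R_T(\Pi)=\tilde O\Big(\frac{NK}{L}+\kappa NL\big(\min(J,D)+\min(J,L)\big)\Big).$$

For the first bound, take $L$ within a factor two of $\sqrt{K/(\kappa J)}$. For the second, take $L$ within a factor two of $\min\{\sqrt{K/(\kappa D)},(K/\kappa)^{1/3}\}$. If the prescribed value is below $2$, the claim follows from $R_T(\Pi)\le NK$. □

### A.3 Corollary 1.2

Let $\mathcal C$ consist of the rules which continue while $(n,X_i(n))$ stays in a given subset of $\{(n,X):0\le X\le n<N\}$. Then $\ln|\mathcal C|\le N^2$.

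Games with the same starting date have the same $d_i$ and the same index function. By Lemma 1(a), a counting policy therefore produces a $(\mathcal C,3J)$-allocation. If its index ignores $t_i$, it has at most $N^2$ levels and produces a $(\mathcal C,3N^2+3)$-allocation. The two choices of $L$ in Sect. A.2, with $\kappa=D=N^2$, give the two bounds. □

### A.4 Theorem 2

We hide $d$ two-point testing problems in the games, in such a way that counts suffice to tell the problems apart. Let $m=\lfloor N/15\rfloor$. Call $Y_i(n)=2X_i(n)-n$ the *height* of game $i$ after $n$ tickets. Any player has

$$G_T\le\tfrac12\Big(T+\sum_iY_i(n_i)\Big),$$

with equality if no round is idle.

**The games.** Choose $d$ *types* $(j,a,k)\in\{1,\dots,J\}\times\{1,\dots,m\}^2$. Each type has $r=\lfloor K/(3d)\rfloor$ games, which start at date $j$. Such a game consists of:

- $y=4(m+a)$ ones;
- pairs $01$ up to position $10m$, except that positions $8m+2k-1$ and $8m+2k$ carry $10$;
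- $m$ zeros, then $4m$ copies of a bit $Z_i$, then zeros to the end.

Up to position $11m$, its greatest height is $y+1$, reached at position $8m+2k-1$. We call this point its *peak*. Since $y$ is a multiple of four, no other type with the same date passes through it.

The other $K'=K-rd\ge2K/3$ games are *fillers*. They start at date $1$ and read $1111\,0101\cdots$, so their height never exceeds $4$. Let $T=15mrd+6K'$.

Give each type an independent uniform sign $\omega$. Given the signs, the bits are independent, with

$$P(Z_i=1)=p+\omega\Delta,\qquad p=\frac{m+2}{4m+1},\qquad\Delta=\frac1{10\sqrt r},$$

where $\omega$ is the sign of the type of game $i$. Put $V_i=(4m+1)Z_i-(m+2)$, whose conditional mean is $(4m+1)\omega\Delta$.

**The policies.** There is one policy for each vector of signs. It gives index 3 to the first six tickets of every game, index 2 to the remaining complete pairs of a filler, and index 1 to an unpaired last ticket of a filler. In a typed game, it keeps index 3 until one of the following occurs, and then gives index 1:

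- the peak is reached and the sign of the type is negative;
- ticket $11m+1$ turns out to be zero;
- $15m$ tickets have been scratched.

This is a counting policy. From position 6 on, fillers have height at most 4, while a typed game stays above 4 up to the point where its index drops. A peak identifies its type. The height at position $11m+1$, taken modulo 4, determines $Z_i$.

The fillers supply tickets of index 3 throughout the first $J$ rounds. There are at most $T$ tickets of index 3, and the fillers alone hold at least $(15m-1)K'\ge T$ tickets of index at least 2. So the policy scratches all tickets of index 3, and then continues with the fillers one at a time.

For the policy with the true signs, every filler therefore ends at height 4, except at most one which ends at height 3. A typed game ends at height $y+1+\mathbf 1\{\omega=1\}V_i$.

**The player.** For any player, a typed game ends at height at most $y+1+\mathbf 1\{n_i>11m\}V_i$. Given the signs, the event $\{n_i>11m\}$ is independent of $Z_i$, because it is decided before $Z_i$ is seen.

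Fix a type, and let $Q\in[0,r]$ be the number of its games with $n_i>11m$. Since $1/4<p\le3/5$ and $\Delta\le1/10$, the Kullback–Leibler divergence between the two laws of one of its bits is at most

$$\frac{4\Delta^2}{(p-\Delta)(1-p+\Delta)}\le32\Delta^2 .$$

By Pinsker's inequality, changing the sign of this type changes the law of the instance by at most $\sqrt{16r\Delta^2}=2/5$ in total variation. Hence $E[\omega Q]\le r/5$. For the policy with the true signs, the same quantity equals $r/2$.

Summing over the types, the average regret is at least

$$\frac12\Big(\frac{3}{10}\,rd\,(4m+1)\Delta-1\Big)\ge\frac{3}{50}\,md\sqrt r-\frac12 .$$

Some instance attains this average. We conclude with $m\ge N/30$ and $r\ge K/(6d)$. □

### A.5 Theorem 3

We offer the player a hint which is worth its cost at a short horizon, but not at a long one.

**The games.** Divide the first $T_1=(9m+1)P$ rounds into $P$ equal periods. At the beginning of each period, a *key* game of $m+1$ tickets and a game $A$ of $8m$ tickets start. A game $B$ of $8m$ tickets starts $m+1$ rounds later.

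An independent fair coin declares one of $A$ and $B$ *good*. The last $m$ tickets of the good game pay $1$, and all other tickets of $A$ and $B$ pay $1/2$. Let $\beta=10^{-3}$. The tickets of the key pay $1/2-\beta$, except that its $m$-th ticket pays $1/2-2\beta$ when $B$ is good. We call $G_T-T/2$ the *excess*.

**The policies.** The policy $f$ prefers the games $A$ and $B$ to the keys. At horizon $T_2=16mP$ it has scratched exactly these games, and its excess is $mP/2$.

The policy $g$ uses the following indices for the games of period $j$:

| Tickets | Index |
|---|---|
| first $m$ tickets of the key | $3j+2$ |
| last ticket of the key | $3j+2$ if the key shows that $B$ is good, otherwise $1$ |
| first ticket of $A$ | $3j$ |
| other tickets of $A$ | $3j+2$ |
| tickets of $B$ | $3j+1$ |

In each period, $g$ first scratches $m$ tickets of the key. If $A$ is good, $g$ enters $A$ just before $B$ starts, finishes it, and takes one ticket of $B$. If $B$ is good, the last ticket of the key delays $g$ by one round, and $g$ then plays all of $B$. Its excess at horizon $T_1$ is therefore at least $mP(1/2-3\beta)$.

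**The player.** Let $Q$ be the number of keys whose $m$-th ticket is scratched by round $T_1$. The excess of the player at $T_2$ is at most $mP/2-\beta mQ$. Its average regret at $T_2$ is thus at least $\beta mE[Q]$.

Let $W$ be the number of good games whose ticket $7m+1$ is scratched by round $T_1$. The excess of the player at $T_1$ is at most $mW/2$.

Call a period *blind* if, by round $T_1$, the player scratches ticket $7m+1$ of its game $A$ or $B$ without having seen the $m$-th ticket of its key. There are at least $W-Q$ blind periods. Nothing has been revealed about the coin before the first such ticket, so this ticket lies in the wrong game with probability $1/2$. In that case more than $7m$ rounds have been spent on the wrong game. Counting rounds gives

$$7m\Big(E[W]+\frac{E[W]-E[Q]}2\Big)\le T_1\le10mP .$$

Hence $E[W]\le20P/21+E[Q]/3$, and the average regret at $T_1$ is at least

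$$m\Big(\frac P{42}-3\beta P-\frac{E[Q]}6\Big)\ge m\Big(\frac P{50}-\frac{E[Q]}6\Big).$$

If $E[Q]\le P/10$, this is at least $mP/300$. Otherwise the average regret at $T_2$ is at least $10^{-4}mP$. □
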